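# Exact Constants for Locally Private Thresholding via a Sharp Level-1 Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study locally differentially private thresholding when each user holds the rewards of all $K$ arms and may privatize them jointly. For a fixed budget and for a fixed confidence, we find the optimal small-gap constant over all interactive protocols. The same analysis gives the exact asymptotic minimax risk of locally private mean estimation on the cube. Randomized response on a single arm is optimal if and only if $\epsilon\le\log(1+2\sqrt2)$. Randomized response on two arms is optimal from there up to $\epsilon=2$. For $\epsilon\ge6.5$, the optimal constant increases with $K$ to an explicit Gaussian value. This last result rests on a sharp form of the level-1 inequality: a subset of the discrete cube of density $\alpha\le1/100$ has no more level-1 Fourier weight than a Gaussian halfspace of measure $\alpha$. There is no error term and no assumption on influences.

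## 1 Introduction

In a thresholding bandit problem, a learner must decide which of $K$ arms have mean reward above a threshold (Locatelli et al., 2016). When the rewards are personal data, local differential privacy (LDP) requires each user to randomize them before release.

Barbara, Lazzaro and Pike-Burke (2025) analyzed this problem with one reward per user, released through a Bernoulli mechanism. The usual complexity $H=\sum_i\Delta_i^{-2}$ then becomes $H_\epsilon=H/\kappa^2$, where $\kappa=(e^\epsilon-1)/(e^\epsilon+1)$. Their bounds match up to constants and logarithmic terms for small $\epsilon$, and they leave low privacy as future work.

A user often holds more than one reward, as with the items of a survey or the markers of a blood panel. Privacy alone then limits what she can reveal. Should she spend her whole privacy budget on one arm, or spread it over many? For small $\epsilon$ both choices give the same rate, so the answer depends on exact constants.

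We show that a user is worth $\Lambda_K(\epsilon)$ non-private Bernoulli pulls, where $\Lambda_K(\epsilon)$ solves an extremal problem on $\{-1,1\}^K$. The following statements hold for small gaps at the threshold $1/2$.

- **Fixed budget setting:** with $T$ users and tolerance $\zeta$, the minimax error probability has exponent $2\zeta^2T\Lambda_K(\epsilon)/K$.
- **Fixed confidence setting:** at least $H\log(1/\delta)/(2\Lambda_K(\epsilon))$ users are needed, to leading order. We also find the optimal constant for every profile of gaps.

Our main contribution is to solve the extremal problem at high and at low privacy. We have $\Lambda_K(\epsilon)=\kappa^2$ for all $K$ precisely when $e^\epsilon\le1+2\sqrt2$. In that range, bandit feedback with the Bernoulli mechanism cannot be improved, even by a constant factor, by access to all rewards and unlimited interaction. For $\epsilon\ge6.5$ we determine $\sup_K\Lambda_K(\epsilon)$ by proving the sharp level-1 inequality for small sets. That inequality also solves the average distance problem of Ahlswede and Katona (1978), in the limit of large dimension, at every fixed density up to $1/100$. For $2<\epsilon<6.5$ we obtain a variational formula and bounds, but no closed form.

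Section 2 presents the model and the mechanism. Section 3 evaluates $\Lambda_K(\epsilon)$. Sections 4 and 5 give algorithms and lower bounds for the two settings, and Section 6 concludes. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Related Work

**Pure Exploration.** Thresholding was studied with fixed confidence by Chen et al. (2014) and with a fixed budget by Locatelli et al. (2016). Barbara et al. (2025) gave locally private versions of both algorithms. Our fixed confidence lower bound uses the change of measure of Kaufmann et al. (2016).

**Optimal Local Mechanisms.** The minimax rate of mean estimation on the cube is known up to constants (Duchi et al., 2018), including under full interaction (Duchi and Rogers, 2019). Barnes et al. (2020) obtain such rates by bounding the trace of the Fisher information. Exactly optimal mechanisms are known for discrete distributions (Ye and Barg, 2018) and, among unbiased non-interactive protocols, for the Euclidean ball (Asi et al., 2022). On the cube, the competing proposals are to sample a few coordinates (Wang et al., 2019) and to favour a Hamming ball around the data (Bhowmick et al., 2018). Our mechanism includes both designs. Its two-level form follows Kairouz et al. (2016), and our reduction to an extremal problem is in the spirit of these works.

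**The Level-1 Inequality.** A set of density $\alpha$ has level-1 weight at most $2\alpha^2\log(1/\alpha)$ (Talagrand, 1996; Chang, 2002; Impagliazzo et al., 2014). The Gaussian value is an upper bound up to an error that depends on the largest coefficient (Khot et al., 2007). The exact maximum is known at densities $1/2$ and $1/4$ (Fu et al., 2001), and Yu (2025) gives nearly optimal bounds at other densities. To our knowledge, it was not known at any small fixed density. In the dual language of Rademacher sums, comparison with a Gaussian is known for the functions $(s-t)_+^3$ (Eaton, 1970; Pinelis, 1994). For tail probabilities it holds with the optimal factor $3.17\ldots$ (Bentkus and Dzindzalieta, 2015). We need it for $(s-t)_+$ with factor one.

### 2.2 Thresholding Bandits

Users $u=1,2,\dots$ hold i.i.d. reward vectors in $[0,1]^K$ with mean $\mu$. The coordinates may be dependent. The threshold is $\tau\in[0,1]$.

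**Fixed Budget.** The learner has $T$ users and a tolerance $\zeta>0$, and returns a set $\hat S$. The loss $\mathcal L(T)$ is $1$ if $\hat S$ omits an arm with $\mu_i\ge\tau+\zeta$ or contains an arm with $\mu_i\le\tau-\zeta$. Otherwise it is $0$.

**Fixed Confidence.** The learner chooses the number $N$ of users adaptively. It is $\delta$-correct if, whenever all gaps $\Delta_i=|\mu_i-\tau|$ are positive, it stops almost surely and returns $\{i:\mu_i>\tau\}$ with probability at least $1-\delta$.

### 2.3 Differential Privacy

A mechanism is $\epsilon$-DP if changing its input changes the probability of any event by a factor of at most $e^\epsilon$. Throughout, $\epsilon>0$.

#### 2.3.1 Correlated Bernoulli Mechanism

Call a law on $\{-1,1\}^K$ *flat* if any two of its point masses have ratio at most $e^\epsilon$. Let $\mathcal B$ be the compact set of mean vectors of flat laws. Every $b\in\mathcal B$ satisfies $|b_i|\le\kappa$.

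**Definition 2.1.** Given $b\in\mathcal B$ and rewards $r\in[0,1]^K$, the mechanism $\mathrm{CorrBern}(b)$:

1. draws independent signs $X_i$ with means $2r_i-1$;
2. independently draws $Z$ from a flat law with mean $b$;
3. outputs $Y=(X_1Z_1,\dots,X_KZ_K)$.

Each output probability is an average of the point masses of $Z$, so the mechanism is $\epsilon$-DP. Moreover,
$$\mathbb EY_i=b_i(2\mu_i-1).$$
The Bernoulli mechanism on arm $i$ is the case $b=\kappa e_i$.

#### 2.3.2 Locally Differentially Private Protocols

A protocol recruits users in order and may question a recruited user any number of times. Each message depends only on the sender's rewards, her private coins and the earlier messages. We include the learner's coins and answer in the transcript $\Pi$. Given the rewards, $\Pi$ has a density of the form
$$\prod_{u\le N(\pi)}q_u(\pi,r_u)\tag{1}$$
with respect to a measure that does not depend on them (see Duchi and Rogers, 2019; Joseph et al., 2019).

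**Definition 2.2.** The protocol is $\epsilon$-LDP if $q_u(\pi,r)\le e^\epsilon q_u(\pi,r')$ for all $u,\pi,r,r'$. That is, the entire transcript is $\epsilon$-DP for each user.

This is the fully interactive model. Our algorithms question each user only once.

### 2.4 Preliminary Notation

Norms are Euclidean. Put
$$c=\frac1{e^\epsilon-1},\qquad \Lambda_K(\epsilon)=\max_{b\in\mathcal B}\|b\|^2.$$
Let $X$ be uniform on $\{-1,1\}^K$. Let $G$ be standard normal, with density $\varphi$ and upper tail $\bar\Phi$. Define
$$M_K(t)=\max_{\|w\|=1}\mathbb E(w\cdot X-t)_+,\qquad \psi(t)=\mathbb E(G-t)_+=\varphi(t)-t\bar\Phi(t).$$
Let $g=g(\epsilon)$ be the unique positive solution of $\psi(g)=cg$.

**Lemma 2.3.** The number $\sqrt{\Lambda_K(\epsilon)}$ is the unique positive solution $t$ of $M_K(t)=ct$. If $w$ attains $M_K(t)$, then the law proportional to $c+\mathbf 1\{w\cdot z>t\}$ attains $\Lambda_K(\epsilon)$.

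The proof is in Appendix A.

## 3 The Optimal Constant

**Theorem 3.1 (sharp level-1 inequality).** For every $K$ and every $t\ge4/\sqrt3$,
$$M_K(t)\le\psi(t).$$
Consequently, if $f:\{-1,1\}^K\to[0,1]$ has mean $\alpha\in(0,1/100]$, then
$$\sum_{i=1}^K\big(\mathbb E[X_if(X)]\big)^2\le\varphi\big(\bar\Phi^{-1}(\alpha)\big)^2.$$
Both bounds are attained in the limit $K\to\infty$.

The proof is in Appendix B. It follows the measure of an extremal set along a path of biased product measures. Two applications of Jensen's inequality bound the derivative along this path, and a third reduces the problem to one inequality per coordinate.

Some restriction on $\alpha$ is necessary. A subcube of density $1/16$ has level-1 weight $(1/8)^2$, whereas $\varphi(\bar\Phi^{-1}(1/16))\approx0.123$.

The average Hamming distance within a set $A$ of density $\alpha$ is $K/2-\|\mathbb E[X\mathbf 1_A]\|^2/(2\alpha^2)$. For fixed $\alpha\le1/100$, its minimum over sets of size $\lfloor\alpha2^K\rfloor$ is therefore
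$$\frac K2-\frac{\varphi(\bar\Phi^{-1}(\alpha))^2}{2\alpha^2}+o(1),$$
and Hamming balls attain this asymptotically.

**Theorem 3.2.** Let $K\ge2$ and $\epsilon_*=\log(1+2\sqrt2)\approx1.342$.

1. If $\epsilon\le\epsilon_*$, then $\Lambda_K(\epsilon)=\kappa^2$. If $\epsilon>\epsilon_*$, then $\Lambda_K(\epsilon)>\kappa^2$.
2. If $\epsilon_*\le\epsilon\le2$, then $\Lambda_K(\epsilon)=2\left(\frac{e^\epsilon-1}{e^\epsilon+3}\right)^2$.
3. If $\epsilon\ge6.5$, then $\Lambda_K(\epsilon)\le g^2$ and $\lim_{K\to\infty}\Lambda_K(\epsilon)=g^2$.
4. For every $\epsilon$, we have $g^2\le\lim_{K\to\infty}\Lambda_K(\epsilon)\le g^2+\kappa^2$.

The proof is in Appendix C. The optimal mechanisms in parts 1 and 2 are randomized response on one bit and on a pair of bits. The limit in part 3 is attained by Hamming balls on many bits. For example, $g(8)^2\approx7.5$, whereas $\kappa^2<1$ for every $\epsilon$.

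Part 3 cannot be extended down to $\epsilon=4.5$. Four equal weights give $M_4(1.7)\ge0.01875>\psi(1.7)$, so $\Lambda_4(\epsilon)>g^2$ at $\epsilon\approx4.52$.

## 4 Fixed Budget Case

### 4.1 Algorithm for the Fixed Budget Case

Suppose each user $u$ in a batch reports $Y_u$ through $\mathrm{CorrBern}(b_u)$. For each arm, define
$$V_i=\sum_ub_{u,i}^2,\qquad U_i=\sum_ub_{u,i}\big(Y_{u,i}-b_{u,i}(2\tau-1)\big).\tag{2}$$

**Algorithm 1 (fixed budget).**

1. Choose $b\in\mathcal B$ with $\|b\|^2=\Lambda_K(\epsilon)$.
2. Assign each of the $K$ cyclic shifts of $b$ to $\lfloor T/K\rfloor$ users, and collect their reports.
3. Return $\hat S=\{i:U_i>0\}$.

**Theorem 4.1.** Algorithm 1 is $\epsilon$-LDP. For every reward distribution and every threshold,
$$\mathbb E[\mathcal L(T)]\le K\exp\big(-2\zeta^2\lfloor T/K\rfloor\Lambda_K(\epsilon)\big).$$

The proof is in Appendix D.

### 4.2 Lower Bound for the Fixed Budget Case

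**Theorem 4.2.** Let $\tau=1/2$ and $\zeta<1/2$. For every $\epsilon$-LDP protocol with $T$ users, there is an environment with independent Bernoulli arms in which
$$\mathbb E[\mathcal L(T)]\ge\frac1{2K}\exp\left(-\frac{2\zeta^2T\Lambda_K(\epsilon)}{(1-2\zeta)K}-2\zeta\sqrt{2T\log(2K)}\right).$$

As $T\to\infty$, the exponents in Theorems 4.1 and 4.2 differ only by the factor $1-2\zeta$. If each user's messages depend on only one arm, the proof gives the same bound with $\kappa^2$ in place of $\Lambda_K(\epsilon)$. Thus, for $K\ge2$, bandit feedback attains the optimal small-tolerance constant if and only if $\epsilon\le\epsilon_*$.

**Corollary 4.3.** Let $R_T$ be the minimax value of $\mathbb E\|\hat\mu-\mu\|^2$ over $\epsilon$-LDP protocols with $T$ users and distributions on $[0,1]^K$. Then
$$\lim_{T\to\infty}TR_T=\frac{K^2}{4\Lambda_K(\epsilon)}.$$

Both results are proved in Appendix E.

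## 5 Fixed Confidence Case

### 5.1 Algorithm for the Fixed Confidence Case

Unequal gaps call for an unequal division of information among the arms. Let $\mathcal V$ be the convex hull of $\{(b_1^2,\dots,b_K^2):b\in\mathcal B\}$, and set
$$H^*(\Delta)=\min_{v\in\mathcal V}\max_i\frac1{v_i\Delta_i^2}.$$

**Algorithm 2 (fixed confidence).** Put $L=\log(2K/\delta)$. In epoch $j=1,2,\dots$, set $L_j=jL$ and $\eta_j=L_j^{-1/8}$, and do the following with fresh users.

1. For each arm $i$, form the unbiased empirical estimate $\hat\mu_i$ from $\lceil\sqrt{L_j}\rceil$ reports of $\mathrm{CorrBern}(\kappa e_i)$.
2. Set $D_i=\max\{|\hat\mu_i-\tau|-\eta_j,\ \eta_j\}$.
3. Choose a shortest list $b_1,\dots,b_n\in\mathcal B$ with $V_i\ge L_j/(2D_i^2)$ for all $i$. Collect these $n$ reports and compute (2).
4. If $|U_i|\ge\sqrt{2V_iL_j}$ for all $i$, return $\{i:U_i>0\}$.

**Theorem 5.1.** Algorithm 2 is $\epsilon$-LDP and $\delta$-correct. For every reward distribution with positive gaps,
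$$\limsup_{\delta\to0}\frac{\mathbb E[N]}{\log(1/\delta)}\le\frac{H^*(\Delta)}2.$$

The proof is in Appendix F.

### 5.2 Lower Bound for the Fixed Confidence Case

**Theorem 5.2.** Let $\tau=1/2$ and $\delta<0.4$. On independent Bernoulli arms with positive gaps, every $\delta$-correct $\epsilon$-LDP protocol satisfies
$$\mathbb E[N]\ge(1-o(1))\,\frac{H^*(\Delta)}2\log\frac1{2.4\delta}.$$
Here $K$ and $\epsilon$ are fixed, and $o(1)\to0$ as $\max_i\Delta_i\to0$, uniformly in $\delta$ and the protocol.

Theorem 3.2 makes this complexity explicit.

**Corollary 5.3.** We always have $H/\Lambda_K(\epsilon)\le H^*(\Delta)\le H_\epsilon$, with equality on the left when all gaps are equal. Moreover:

1. For $K\ge2$, we have $H^*(\Delta)=H_\epsilon$ for every gap vector if and only if $\epsilon\le\epsilon_*$.
2. For fixed $\epsilon\ge6.5$, we have $H^*(\Delta)\ge H/g^2$. The ratio of the two sides tends to one as $\max_i\Delta_i^{-2}/H\to0$.

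Both results are proved in Appendix G.

## 6 Conclusion

Up to $\epsilon=\log(1+2\sqrt2)$, the complexity $H_\epsilon$ gives the exact small-gap constant, even for a learner who can question users repeatedly about all their rewards. Beyond that point, correlating the noise across arms is strictly better. At low privacy, the largest possible gain is that of a Gaussian halfspace. Two questions remain open: a closed form for $\Lambda_K(\epsilon)$ when $2<\epsilon<6.5$, and the optimal constants at thresholds other than $1/2$.

# Appendix

## A Proof of Lemma 2.3

Since $(1+c)/c=e^\epsilon$, the flat laws are exactly those proportional to $c+f$ with $0\le f\le1$. Such a law has mean
$$b=\frac{\mathbb E[Xf(X)]}{c+\mathbb Ef(X)}.\tag{3}$$
Thus $w\cdot b\le t$ if and only if $\mathbb E[(w\cdot X-t)f(X)]\le ct$. The left side is largest for $f=\mathbf 1\{w\cdot x>t\}$. Maximizing also over unit vectors $w$ shows that $\sqrt{\Lambda_K(\epsilon)}\le t$ if and only if $M_K(t)\le ct$. Both claims follow, because $M_K$ is continuous and nonincreasing with $M_K(0)>0$. ∎

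## B Proof of Theorem 3.1

For $A\subseteq\{-1,1\}^K$, write
$$\alpha=\mathbb P(X\in A),\qquad \hat A=\mathbb E[X\mathbf 1_A(X)],\qquad p=\|\hat A\|.$$

**Lemma B.1.** Suppose $t>0$ and $M_K(t)>0$. There is a unit vector $w\ge0$ such that $A=\{x:w\cdot x>t\}$ satisfies $\hat A=pw$ and $p-t\alpha=M_K(t)$.

*Proof.* Take a maximizer $w$. By symmetry we may assume $w\ge0$. Then $M_K(t)=w\cdot\hat A-t\alpha$, so $p>0$. Also,
$$p-t\alpha=\mathbb E\big[(\hat A\cdot X/p-t)\mathbf 1_A\big]\le M_K(t).$$
Hence $w\cdot\hat A\ge p$, which forces $\hat A=pw$. ∎

**An auxiliary distribution.** For $t\ge0$, let
$$\omega(s)=\psi(t)+t\mathbf 1\{s<0\},\qquad \rho_t(s)=\omega(s)e^{ts-s^2/2}.$$
The total mass of $\rho_t$ is $(\psi(t)+t\bar\Phi(t))/\varphi(t)=1$. Let $\Theta$ have density $\rho_t$, and put $m_k=\mathbb E\Theta^k$. For a polynomial $f$, integrating $\omega(s)\,(f(s)e^{ts-s^2/2})'$ gives
$$\mathbb E\big[f'(\Theta)+(t-\Theta)f(\Theta)\big]=tf(0).$$
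So $m_1=0$, and $m_{k+1}=km_{k-1}+tm_k$ for $k\ge1$. In particular,
$$m_1=0,\qquad m_2=1,\qquad m_4=t^2+3,\qquad m_6=t^4+12t^2+15.\tag{4}$$

**Lemma B.2.** Let $A$ be an increasing set that is neither empty nor the whole cube, and let $w=\hat A/p$. For all $t\ge0$ and $r>0$,
$$\log\frac{\psi(t)+t\alpha}{p}\ge\log r+\frac12-\sum_i(1+w_i^2)\,\mathbb E\log\cosh(rw_i\Theta).\tag{5}$$

*Proof.* Let $E_i$ be the event that flipping coordinate $i$ changes membership in $A$. It does not depend on $X_i$. Since $A$ is increasing, $\mathbb P(E_i)=2\hat A_i=2pw_i$. Coordinates with $w_i=0$ therefore do not affect $A$, and we discard them.

For $s\in\mathbb R$, let $P_s$ have density $\prod_je^{sw_jx_j}/\cosh(sw_j)$ with respect to the uniform law. Put $h(s)=\frac{d}{ds}P_s(A)$. As $s$ runs from $-\infty$ to $\infty$, the probability $P_s(A)$ increases from $0$ to $1$, and $P_0(A)=\alpha$. Hence
$$\int\omega(s)h(s)\,ds=\psi(t)+t\alpha.\tag{6}$$

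Under $P_s$, coordinate $i$ equals $1$ with probability $(1+\tanh(sw_i))/2$. Differentiating one coordinate at a time gives the Margulis–Russo formula
$$h(s)=\sum_i\frac{w_i}{2\cosh^2(sw_i)}P_s(E_i).$$
Let $\xi_i=\mathbb E[\sum_{j\ne i}w_jX_j\mid E_i]$. By Jensen's inequality,
$$P_s(E_i)\ge\frac{2pw_i\,e^{s\xi_i}}{\prod_{j\ne i}\cosh(sw_j)}.$$
Substitute this bound and apply the arithmetic–geometric mean inequality with weights $w_i^2$. With $\xi=\sum_iw_i^2\xi_i$, we obtain
$$h(s)\ge\frac p{\prod_j\cosh(sw_j)}\sum_iw_i^2\frac{e^{s\xi_i}}{\cosh(sw_i)}\ge p\exp\Big(s\xi-\sum_i(1+w_i^2)\log\cosh(sw_i)\Big).\tag{7}$$

Since $\omega(rs)=\omega(s)$, identity (6) can be written as
$$\psi(t)+t\alpha=r\,\mathbb E\big[h(r\Theta)e^{-t\Theta+\Theta^2/2}\big].$$
Take logarithms, apply Jensen's inequality and insert (7). The terms linear in $\Theta$, including the one with the unknown $\xi$, vanish because $m_1=0$. Using $m_2=1$ gives (5). ∎

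**Lemma B.3.** If $t\ge4/\sqrt3$ and $0\le x\le1/t^2$, then
$$(1+x)\,\mathbb E\log\cosh(\sqrt x\,\Theta)\le x/2.$$

*Proof.* Assume $x>0$, and put $d=x/2-\mathbb E\log\cosh(\sqrt x\,\Theta)$. The claim is equivalent to $d\ge x^2/(2(1+x))$.

We use the product formula $\cosh v=\prod_{k\ge1}(1+\gamma_kv^2)$, where $\gamma_k=4/(\pi(2k-1))^2$. Its coefficients satisfy
$$\sum_k\gamma_k=\frac12,\qquad\sum_k\gamma_k^2=\frac16,\qquad\sum_k\gamma_k^3=\frac1{15}.$$
With $z_k=\gamma_kx\Theta^2$, it gives
$$d=\mathbb E\sum_k\big(z_k-\log(1+z_k)\big)=\mathbb E\sum_k\int_0^1\frac{yz_k^2}{1+yz_k}\,dy.$$
Also,
$$\mathbb E\sum_k\int_0^1yz_k^2\,dy=\frac{x^2m_4}{12},\qquad\mathbb E\sum_k\int_0^1y^2z_k^3\,dy=\frac{x^3m_6}{45}.$$
The Cauchy–Schwarz inequality, applied jointly in $(\Theta,k,y)$, yields
$$d\ge\frac{(x^2m_4/12)^2}{x^2m_4/12+x^3m_6/45}=\frac{x^2m_4^2}{12m_4+\frac{16}5xm_6}.$$

It therefore suffices to show that
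$$(1+x)m_4^2-6m_4-\tfrac85xm_6\ge0.$$
The left side is affine in $x$, so we check the endpoints. At $x=0$ it is positive because $m_4>6$. At $x=1/t^2$, multiply it by $a=t^2$ and use (4). The result is
$$a^3-\tfrac35a^2-\tfrac{111}5a-15.$$
This polynomial equals $167/135$ at $a=16/3$ and is increasing beyond that point. ∎

**Conclusion.** Suppose $t\ge4/\sqrt3$ and $M_K(t)>\psi(t)$. Take $w$ and $A$ from Lemma B.1, so that $p>\psi(t)+t\alpha$. Then
$$w_i=\hat A_i/p\le\alpha/p<1/t.$$
Apply (5) with $r=1$, and Lemma B.3 with $x=w_i^2$. This gives
$$\log\frac{\psi(t)+t\alpha}p\ge\frac12-\sum_i\frac{w_i^2}2=0,$$
a contradiction.

For the second claim, put $t=\bar\Phi^{-1}(\alpha)$. Since $\bar\Phi(4/\sqrt3)=0.0104\ldots$, we have $t\ge4/\sqrt3$. For every unit vector $w$,
$$\mathbb E[(w\cdot X)f(X)]\le M_K(t)+t\alpha\le\psi(t)+t\bar\Phi(t)=\varphi(t).$$
Maximizing over $w$ proves the bound. Equal weights and the central limit theorem show that both bounds are attained in the limit. ∎

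## C Proof of Theorem 3.2

The next lemma starts from Parseval's identity, which by itself recovers the bound $p^2\le\alpha/2$ of Fu et al. (2001). It then uses a stability argument in the spirit of Friedgut et al. (2002).

**Lemma C.1.** For $t\in\{2-\sqrt2,\ 7/8\}$ and every $K$, we have $M_K(t)\le\ell$, where $\ell=(\sqrt2-t)/4$.

*Proof.* Suppose $M_K(t)>\ell$, and take $w$ and $A$ from Lemma B.1.

**The linear part is nearly integer valued.** Put
$$f(x)=\mathbf 1_A(x)-\mathbf 1_A(-x),\qquad v=\mathbb E[Xf(X)]=2pw,\qquad r=\|v\|.$$
The sets $A$ and $-A$ are disjoint, so $\mathbb Ef^2=2\alpha$. Since $r/2-t\alpha>\ell$,
$$0\le\mathbb E(f(X)-v\cdot X)^2=2\alpha-r^2<\Big(r-\frac1{\sqrt2}\Big)\Big(\frac1t-\frac1{\sqrt2}-r\Big).$$
The last expression is at most $(1/t-\sqrt2)^2/4<0.0215$. Its positivity gives $0.70<r<1$ when $t=2-\sqrt2$, and $0.43<r<0.71$ when $t=7/8$. As $f$ takes integer values,
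$$\prod_i\cos(2\pi v_i)=\mathbb E\cos\big(2\pi(v\cdot X-f(X))\big)\ge1-2\pi^2(0.0215)>0.57.$$

**Three candidates.** Let $v^0$ be a nearest point to $v$ in $(\mathbb Z/2)^K$. Recall that $0\le\cos y\le e^{-y^2/2}$ for $|y|\le\pi/2$. The last display then shows that $\sum_i2v_i^0$ is even and that $\exp(-2\pi^2\|v-v^0\|^2)>0.57$. Hence $\|2v^0\|^2$ is even and $\|v-v^0\|<0.17$.

The bounds on $r$ leave only $\|2v^0\|^2\in\{2,4\}$. The value $4$ can occur only for $t=2-\sqrt2$.

Put $w^0=v^0/\|v^0\|$ and $A_0=\{x:w^0\cdot x>0\}$. Let $\alpha_0$ be the density of $A_0$. Up to signs and permutations, the possibilities are as follows, and in each case $\hat A_0=p_0w^0$.

| Nonzero entries of $2v^0$ | Values of $w^0\cdot X$ | $\alpha_0$ | $p_0$ |
|---|---|---|---|
| $(1,1)$ | $0,\pm\sqrt2$ | $1/4$ | $\sqrt2/4$ |
| $(2)$ | $\pm1$ | $1/2$ | $1/2$ |
| $(1,1,1,1)$ | $0,\pm1,\pm2$ | $5/16$ | $3/8$ |

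In every case that can occur, $p_0-t\alpha_0\le\ell$ and $p_0/2>0.176$.

**Local comparison.** Write $w=\gamma w^0+\sigma w^1$, where $w^1$ is a unit vector orthogonal to $w^0$ and $\sigma\ge0$. (Take $w^1=0$ if $\sigma=0$.) Then $\sigma\le0.17/\|v^0\|$ and $\gamma=\sqrt{1-\sigma^2}>0.97$.

Set $m=0.49$ in the first row of the table, and $m=3/8$ in the other two. The quantity $\gamma w^0\cdot x-t$ is at least $m$ on $A_0$ and at most $-m$ outside $A_0$. Therefore
$$(w\cdot x-t)_+\le(w\cdot x-t)\mathbf 1_{A_0}(x)+(\sigma|w^1\cdot x|-m)_+.$$
We have $(z-m)_+\le27z^4/(256m^3)$ and $\mathbb E(w^1\cdot X)^4\le3$. Taking expectations gives
$$M_K(t)\le\gamma p_0-t\alpha_0+\frac{81\sigma^4}{256m^3}\le\ell-\sigma^2\Big(\frac{p_0}2-\frac{81\sigma^2}{256m^3}\Big).$$
In the first row $\sigma^2\le0.0578$, so the last fraction is below $0.156$. In the other rows $\sigma^2\le0.0289$, so it is below $0.174$. Thus $M_K(t)\le\ell$, a contradiction. ∎

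**Parts 1 and 2.** The function $M_K$ is convex, and $M_K(0)=\frac12\max_w\mathbb E|w\cdot X|\le\frac12$. One weight and two equal weights give the lower bounds $(1-t)/2$ and $(\sqrt2-t)/4$. These lines meet at $t=2-\sqrt2$. By Lemma C.1 and convexity,
$$M_K(t)=\begin{cases}(1-t)/2,&0\le t\le2-\sqrt2,\\(\sqrt2-t)/4,&2-\sqrt2\le t\le7/8.\end{cases}$$
The first line meets $ct$ at $t=\kappa$, and the second meets it at $t=\sqrt2(e^\epsilon-1)/(e^\epsilon+3)$. Both values equal $2-\sqrt2$ at $\epsilon=\epsilon_*$. The second is strictly larger than the first for $\epsilon>\epsilon_*$, and is below $7/8$ for $\epsilon\le2$. Lemma 2.3 gives both parts.

**Part 4.** The sequence $M_K(t)$ is nondecreasing in $K$, and its limit is at least $\psi(t)$ by the central limit theorem. Hence $\lim_K\Lambda_K(\epsilon)\ge g^2$.

For the upper bound, put $\lambda=\sqrt{\Lambda_K(\epsilon)}$ and apply Lemma B.1 at $\lambda$. Then $p=\lambda(\alpha+c)$, so (3) shows that $\lambda w\in\mathcal B$. In particular, $w_i\le\kappa/\lambda$. Now use (5) with $t=g$ and $r=(1+\kappa^2/\lambda^2)^{-1/2}$. Since $\log\cosh v\le v^2/2$, its right side is at least $\log r$. Thus
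$$r\le\frac{\psi(g)+g\alpha}p=\frac g\lambda,$$
that is, $\lambda^2\le g^2(1+\kappa^2/\lambda^2)$. If $\lambda\ge g$, this gives $\lambda^2\le g^2+\kappa^2$. If $\lambda<g$, that bound is immediate.

**Part 3.** We have $\psi(4/\sqrt3)=0.00356\ldots$, whereas $4c/\sqrt3<0.0035$ for $\epsilon\ge6.5$. Hence $g>4/\sqrt3$. Theorem 3.1 gives $M_K(g)\le\psi(g)=cg$, and so $\Lambda_K(\epsilon)\le g^2$. Part 4 gives the limit. ∎

## D Proof of Theorem 4.1

Each user sends one $\epsilon$-DP report, so the algorithm is $\epsilon$-LDP.

In (2), $\mathbb EU_i=2(\mu_i-\tau)V_i$. The summands are independent and have ranges of length $2|b_{u,i}|$. Hoeffding's inequality gives, for $y\ge0$,
$$\mathbb P\big(\pm(U_i-\mathbb EU_i)\ge y\big)\le e^{-y^2/(2V_i)}.\tag{8}$$
An arm with $|\mu_i-\tau|\ge\zeta$ is therefore misclassified with probability at most $e^{-2\zeta^2V_i}$. Algorithm 1 has $V_i=\lfloor T/K\rfloor\Lambda_K(\epsilon)$ for every $i$, and a union bound finishes the proof. ∎

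## E Proof of Theorem 4.2 and Corollary 4.3

**What a transcript reveals.** Consider independent Bernoulli arms. Encode the rewards of user $u$ as $X_u\in\{-1,1\}^K$, with mean $\theta=2\mu-1$. Write $\mathbb P_\theta$ for the resulting law.

Let $b_u$ be the mean of the law on the cube proportional to $q_u(\Pi,\cdot)$. This law is flat by Definition 2.2, so $b_u\in\mathcal B$. Put
$$d_u=\mathbb E_\theta[X_u\mid\Pi]-\theta.$$
By (1), the vectors $X_u$ are conditionally independent given $\Pi$. The posterior of $X_u$ is proportional to its prior times $q_u(\Pi,\cdot)$. Hence $d_u=b_u$ when $\theta=0$. As $\theta\to0$, the prior density tends uniformly to one, so
$$d_u=b_u+o(1)\tag{9}$$
uniformly over users, transcripts and protocols. For a user who is not recruited, $b_u=d_u=0$.

Replacing $\theta_i$ by $\theta_i+s$ multiplies the prior mass of $x$ by $1+s(x_i-\theta_i)/(1-\theta_i^2)$. The likelihood ratio of the transcript is therefore
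$$\frac{d\mathbb P_{\theta+se_i}}{d\mathbb P_\theta}(\Pi)=\prod_{u\le N}\Big(1+\frac{s\,d_{u,i}}{1-\theta_i^2}\Big).\tag{10}$$
We will also use
$$\log(1+y)\ge y-\frac{y^2}{2(1-|y|)},\qquad|y|<1.\tag{11}$$

**Proof of Theorem 4.2.** Take $\theta=0$, and let $L_i^\pm$ be the ratio (10) for $s=\pm2\zeta$. Put $W=\max_i|\sum_ub_{u,i}|$.

For each transcript, some arm $i$ has $\sum_ub_{u,i}^2\le T\Lambda_K(\epsilon)/K$. For that arm, (11) gives
$$\min\{L_i^+,L_i^-\}\ge\exp\Big(-2\zeta W-\frac{2\zeta^2T\Lambda_K(\epsilon)}{(1-2\zeta)K}\Big).$$
Whatever the learner decides about arm $i$, it is wrong in one of the two environments $\pm2\zeta e_i$. The sum of the error probabilities over all $2K$ environments is thus at least $\mathbb E_0\sum_i\min\{L_i^+,L_i^-\}$.

By conditional Jensen and the sub-Gaussian maximal inequality,
$$\mathbb E_0W\le\mathbb E_0\max_i\Big|\sum_{u\le T}X_{u,i}\Big|\le\sqrt{2T\log(2K)}.$$
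Applying Jensen's inequality to the exponential and dividing by $2K$ proves the theorem. Under bandit feedback, $\|b_u\|\le\kappa$, which gives the variant stated after the theorem. ∎

**Proof of Corollary 4.3.** With the reports of Algorithm 1, the estimator $\tau+U_i/(2V_i)$ is unbiased for $\mu_i$ and has variance at most $1/(4V_i)$. This gives the upper bound.

By (10), the score for $\theta_i$ is $\sum_ud_{u,i}/(1-\theta_i^2)$. For $u\ne u'$, conditional independence gives
$$\mathbb E_\theta[d_{u,i}d_{u',i}]=\mathbb E_\theta[(X_{u,i}-\theta_i)(X_{u',i}-\theta_i)]=0.$$
Fix $\eta>0$. By (9), the Fisher information $I(\theta)$ of the transcript has trace at most $T(\Lambda_K(\epsilon)+\eta)$ on a small cube around $0$. This cube depends on neither $T$ nor the protocol.

Take a smooth product prior on the cube that vanishes at the boundary and has finite Fisher information $J$ in each coordinate. The van Trees inequality (Gill and Levit, 1995) states that
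$$\mathbb E(\hat\theta_i-\theta_i)^2\ge\frac1{\mathbb EI_{ii}(\theta)+J}.$$
Summing over $i$ and using the Cauchy–Schwarz inequality gives
$$4R_T\ge\frac{K^2}{T(\Lambda_K(\epsilon)+\eta)+KJ}.$$
Let $T\to\infty$ and then $\eta\to0$. ∎

## F Proof of Theorem 5.1

**Privacy and correctness.** Each user sends one $\epsilon$-DP report. Condition on all reports before step 3 of epoch $j$. By (8), a given arm passes the test with the wrong sign with probability at most $e^{-L_j}$. The total error probability is at most $K\sum_je^{-jL}\le\delta$.

**Length of an epoch.** By Carathéodory's theorem, a vector attaining $H^*(D)$ is a mixture of at most $K+1$ vectors $(b_i^2)_i$ with $b\in\mathcal B$. Rounding their multiplicities up gives
$$n\le L_jH^*(D)/2+K+1.$$
Since $D_i\ge\eta_j$ and $(\kappa^2/K)\mathbf 1\in\mathcal V$, we have $H^*(D)\le K/(\kappa\eta_j)^2$. So epoch $j$ always uses at most $CL_j^{5/4}$ users, where $C=C(K,\epsilon)$.

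**A favorable event.** Suppose $\eta_j\le\min_i\Delta_i/3$. By Hoeffding's inequality, all estimates in step 1 are within $\eta_j/2$ of their means, except with probability $2K\exp(-\kappa^2L_j^{1/4}/2)$. On this event,
$$\Delta_i-\tfrac32\eta_j\le D_i\le\Delta_i-\tfrac12\eta_j.$$
It follows that
$$|\mathbb EU_i|-\sqrt{2V_iL_j}\ge2(\Delta_i-D_i)V_i\ge\eta_jV_i.$$
Also $V_i\ge L_j/2$, because $D_i\le1$. By (8), the test then fails with probability at most $K\exp(-L_j^{3/4}/4)$. Both failure probabilities tend to zero with $j$, so the algorithm stops almost surely.

**Conclusion.** For small $\delta$, the condition on $\eta_j$ holds in every epoch. Let $q$ be the sum of the two failure probabilities for $j=1$. It also bounds that sum in every later epoch, and it decays faster than any power of $L$. On the favorable event in the first epoch, $H^*(D)\le(1+o(1))H^*(\Delta)$. Hence
$$\mathbb E[N]\le K\lceil\sqrt L\rceil+(1+o(1))\frac{LH^*(\Delta)}2+K+1+qCL^{5/4}+\sum_{j\ge2}q^{j-1}C(jL)^{5/4}.$$
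Divide by $\log(1/\delta)$ and let $\delta\to0$. ∎

## G Proof of Theorem 5.2 and Corollary 5.3

**Proof of Theorem 5.2.** Use the notation of Appendix E, and assume $\mathbb E_\theta N<\infty$. The event $\{N\ge u\}$ is decided before user $u$ speaks, so it is independent of $X_u$. Thus
$$\mathbb E_\theta\sum_{u\le N}d_{u,i}=\sum_u\mathbb E_\theta\big[\mathbf 1\{N\ge u\}(X_{u,i}-\theta_i)\big]=0.$$

Choose $s$ so that $\theta_i+s$ has the opposite sign to $\theta_i$. The correct answers under $\theta$ and $\theta+se_i$ differ. By data processing, the Kullback–Leibler divergence between the transcript laws is at least
$$(1-2\delta)\log\frac{1-\delta}\delta\ge\log\frac1{2.4\delta},$$
where the last inequality is from Kaufmann et al. (2016).

Bound the divergence above by (10) and (11). The linear term has mean zero. Let $s\to-\theta_i$, and use $|\theta_i|=2\Delta_i$ and (9). For some $\eta=o(1)$ and every $i$, we obtain
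$$\log\frac1{2.4\delta}\le2\Delta_i^2\,\mathbb E_\theta[N]\,(v_i+\eta),\qquad v_i=\frac{\mathbb E_\theta\sum_{u\le N}b_{u,i}^2}{\mathbb E_\theta N}.$$
The vector $v$ is an average of points of the compact convex set $\mathcal V$, so it lies in $\mathcal V$. Since $(\kappa^2/K)\mathbf 1\in\mathcal V$, so does $(v+\eta\mathbf 1)/(1+K\eta/\kappa^2)$. The definition of $H^*$ now gives
$$\mathbb E_\theta N\ge\frac{H^*(\Delta)}{2(1+K\eta/\kappa^2)}\log\frac1{2.4\delta}.\qquad∎$$

**Proof of Corollary 5.3.** An optimal $v$ satisfies $v_i\ge1/(H^*(\Delta)\Delta_i^2)$ and $\sum_iv_i\le\Lambda_K(\epsilon)$. Hence $H^*(\Delta)\ge H/\Lambda_K(\epsilon)$. For equal gaps, the cyclic shifts of an optimal $b$ give equality. Mixing the vectors $\kappa^2e_i$ with weights $\Delta_i^{-2}/H$ gives $H^*(\Delta)\le H_\epsilon$. Part 1 and the inequality in part 2 now follow from Theorem 3.2.

For the limit in part 2, put $w_i=1/(\Delta_i\sqrt H)$, so that $\|w\|=1$ and $\max_iw_i\to0$. Fix a smooth $F:\mathbb R\to[0,1]$ with bounded first and second derivatives. Apply (3) to $f(x)=F(w\cdot x)$. By the central limit theorem, uniformly in $i$,
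$$\mathbb E[X_iF(w\cdot X)]=\frac12\int_{-w_i}^{w_i}\mathbb EF'\Big(y+\sum_{j\ne i}w_jX_j\Big)dy=w_i\big(\mathbb EF'(G)+o(1)\big).$$
Since $\mathbb EF'(G)=\mathbb E[GF(G)]$, the resulting $b\in\mathcal B$ satisfies
$$\frac{b_i}{w_i}\to\frac{\mathbb E[GF(G)]}{c+\mathbb EF(G)}\qquad\text{uniformly in }i.$$
As $F$ approaches the indicator of $(g,\infty)$, this limit tends to $\varphi(g)/(c+\bar\Phi(g))=g$. Taking $v_i=b_i^2$ gives $\limsup H^*(\Delta)/H\le1/g^2$. ∎
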